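\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,parskip}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Pid}{P_{\text{id}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\restate}[2]{\textbf{Restatement of Theorem~\ref{#1}.} {\itshape #2}}

\title{In or Out? Choosing the Auxiliary Information\\ with Unlabeled Data for Out-of-Distribution Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a prediction task in which some features are spurious: out-of-distribution (OOD), they can depend on the label and on the other features in an arbitrary new way. In-N-Out gains robustness by treating such features as auxiliary information that is used only in training, but it must be told which features they are. Can this division be chosen automatically, without OOD labels? We answer this question for every data distribution with bounded labels. (i) Up to a factor of 4, risk $r(Z)$ is achievable for all spurious sets $Z$ at once if and only if $r(Z)+r(Z')$ is always at least the risk of predicting with $Z\cup Z'$ erased. (ii) We give an algorithm, In-or-Out, that satisfies a regret bound although it never sees a label. With $s$ spurious features among $d$, it competes with models that ignore $ts$ features. Its leading constant can be taken arbitrarily close to $t/(t-1)$, which is optimal. With leading constant 3 and $m$ OOD unlabeled examples, its additive error is of order $s\log(ed/s)/(m\log t)$, which is also optimal. (iii) If only a random $\rho$ fraction of the features shifts, the OOD risk can be brought within a factor $1+\epsilon$ of the in-distribution risk under random masking at rate $O(\epsilon^{-2}\sqrt{\rho}\log d)$. The square root is necessary.
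\end{abstract}

\section{Introduction}

A feature that is predictive in one domain can be misleading in another. Xie et al.~\cite{xie} give an example from remote sensing, where adding location coordinates to a cropland model improves it in-distribution and degrades it in neighboring states. Their In-N-Out algorithm divides the features into inputs $x$ and auxiliary information $z$. It uses $z$ to produce pseudolabels and pre-training targets, and deploys a model that reads only $x$.

That work leaves two questions. First, the division into $x$ and $z$ is supplied by the user, and Xie et al.\ ask how it could be chosen automatically. A validation set does not help, because spurious features look useful in-distribution. Second, their experiments find that OOD unlabeled data matters for robustness, while their linear analysis makes no use of it. Which OOD risks can be achieved when the division is unknown, and how much OOD unlabeled data does this take?

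We study these questions without assuming linearity, independence, a causal graph, or several training domains. An unknown set $Z$ of features is overwritten OOD, possibly by an adversary who sees the whole example and its label. The remaining features may undergo a milder shift, such as covariate shift. In general $Z$ is not identifiable, and the shift may not even be detectable.

We first show that the achievable risks are determined, up to a factor of 4, by the risk $L(E)$ of predicting with a known set $E$ of features erased. The only constraint is that the risks for two divisions $Z$ and $Z'$ must add up to at least $L(Z\cup Z')$ (Theorem~\ref{thm:char}). OOD unlabeled data is essential here. Without it, a single spurious feature can make every model trivial, even when erasing any $o(d)$ features is harmless (Example~\ref{ex:nodata}).

How can an algorithm learn what to ignore when it never observes its errors? We propose In-or-Out, which keeps a distribution over divisions and averages models that ignore several sampled divisions at once. It raises the weight of a division when the models that ignore it agree with each other but disagree with the average. Our main result is a regret bound for this rule that holds for every sequence of inputs and every sequence of unseen labels (Theorem~\ref{thm:main}). Matching lower bounds show that both the leading constant and the number of OOD unlabeled examples are optimal (Theorem~\ref{thm:lower}).

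Finally, we show that for a typical division, tolerance to \emph{random} masking is enough (Theorem~\ref{thm:random}). This property can be measured on an in-distribution validation set. When it holds, the tradeoff between in-distribution and OOD accuracy observed by Xie et al.\ nearly disappears.

\section{Setup}\label{sec:setup}

Let $v=(v_1,\dots,v_d)$ contain all available features, each in a standard Borel space, and let $y\in[0,1]$ be the target. A feature may be a pixel, a band, or a whole data source. A \emph{division} is a set $Z\subseteq[d]$. It declares $z=v_Z$ to be auxiliary information and the remaining features $x=v_{-Z}$ to be the input. We write $\cZ$ for a family of candidate divisions. Logarithms are natural unless marked.

\paragraph{Distribution shifts.}
Let $\cP$ be a nonempty convex set of distributions of $(v,y)$, all absolutely continuous with respect to the training distribution $\Pid$. It describes the shifts allowed on the inputs. Examples are $\{\Pid\}$, the covariate shifts of $\Pid$ with density ratio at most $\kappa$, and all absolutely continuous covariate shifts of $\Pid$. The test distributions with division $Z$ are
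\[
\cQ_Z=\{Q:\ (v_{-Z},y)\text{ has the same law under $Q$ as under some }P\in\cP\}.
\]
The law of $v_Z$ given $(v_{-Z},y)$ is unrestricted. Note that $\cQ_Z\subseteq\cQ_E$ when $Z\subseteq E$.

\paragraph{Training data.}
A \emph{procedure} receives $m$ i.i.d.\ unlabeled examples from the test distribution $Q$ and returns a model $\hat f$, possibly using randomness. It is not told $Z$ or any OOD label. To isolate the cost of the unknown division, we let it know $\cP$. Corollary~\ref{cor:labels} treats finitely many in-distribution labels.

\paragraph{Goal and risk metrics.}
The risk of a model is $R_Q(f)=\E_Q[(f(v)-y)^2]$. The risk of a procedure on a division, and the minimax risk with $s$ spurious features, are
\[
\Risk(Z)=\sup_{Q\in\cQ_Z}\E[R_Q(\hat f)],\qquad M_m(s)=\inf_{\text{procedures}}\ \max_{|Z|\le s}\Risk(Z).
\]
For binary $y$, the risk of a binary model is its error rate, and rounding a model multiplies its risk by at most 4. Our results therefore also cover binary classification, up to constants.

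\subsection{Models}

\paragraph{Masked models.}
For $E\subseteq[d]$, a \emph{masked model} $f_E$ is a $[0,1]$-valued function of $v_{-E}$. It can be the In-N-Out model trained with $v_E$ as auxiliary information, or a single network evaluated with $E$ masked. The aux-inputs model of Xie et al.\ is $f_\emptyset$. Masked models are fixed before the $m$ OOD examples are drawn.

\paragraph{Erasure risk.}
Define
\[
L(E)=\sup_{P\in\cP}\E_P[\Var_P(y\mid v_{-E})],\qquad L_k=\max_{|E|\le k}L(E).
\]
The function $L$ is nondecreasing in $E$. It is the optimal risk when the division is known to be $E$ (Lemma~\ref{lem:known}). For $\cP=\{\Pid\}$ it is the in-distribution Bayes risk with $E$ erased.

\section{Theoretical Analysis of Unknown Divisions}\label{sec:analysis}

\subsection{Without OOD unlabeled data, one spurious feature can defeat every model}

One might hope that if no small set of features is essential, then some fixed model is robust to a few spurious ones. This is false.

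\begin{example}\label{ex:nodata}
There is a distribution $\Pid$ such that, for $\cP=\{\Pid\}$, every $E$ has $L(E)=|E|/(4d)$, and yet $M_0(1)\ge\frac14(1-\frac1d)$.
\end{example}

The constant prediction $1/2$ has risk at most $1/4$, so nothing useful is possible with $m=0$. In contrast, Corollary~\ref{cor:sparse} below gives $M_m(1)\le 3/(2d)+3\log(ed)/(m+1)$ for the same distribution.

\subsection{Pairs of divisions determine the achievable risk}

\textbf{Intuition.}
Take two examples that agree outside $Z\cup Z'$ and splice them together. The result is a version of the first example with $Z$ overwritten, and also a version of the second with $Z'$ overwritten. No amount of unlabeled data reveals which label is the right one. This is the statistical form of the fact that a code correcting $s$ errors must correct $2s$ erasures. Example~\ref{ex:nodata} shows that the converse from coding theory fails for fixed models. Our first theorem shows that OOD unlabeled data restores it.

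\newcommand{\charText}{
For every $\cP$ and every family $\cZ$:
\begin{enumerate}
\item[(a)] Every procedure, even one given the exact OOD distribution of $v$, satisfies
\[\Risk(Z)+\Risk(Z')\ge L(Z\cup Z')\quad\text{for all }Z,Z'\in\cZ.\]
\item[(b)] If $r(Z)+r(Z')\ge L(Z\cup Z')$ for all $Z,Z'\in\cZ$, then a single procedure satisfies
\[\Risk(Z)\le 4r(Z)+3\sqrt{\frac{\log|\cZ|}{m+1}}\quad\text{for all }Z\in\cZ.\]
\end{enumerate}}
\begin{theorem}\label{thm:char}\charText\end{theorem}

The theorem needs no sparsity, since $\cZ$ may contain all $2^d$ divisions. For instance, $r(Z)=L_{2|Z|}$ satisfies the condition in (b), so the number of spurious features need not be known. Features that are known to be reliable can be left out of every candidate. All proofs are in Appendix~\ref{app}.

\section{In-or-Out: weighting divisions without labels}\label{sec:alg}

In-or-Out (Algorithm~\ref{alg}) maintains a distribution $\pi$ on $\cZ$. Fix an integer $t\ge2$ and a number $c>1$. With $Z_1,\dots,Z_t$ drawn i.i.d.\ from $\pi$, the ensemble prediction is
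\[
f^\pi(v)=\E\big[f_{Z_1\cup\dots\cup Z_t}(v)\big].
\]
If $Z$ is the true division, then the models $f_{Z\cup Z_2\cup\dots\cup Z_t}$ read no spurious feature, and we would like to compete with them. The label is unknown, so we score $Z$ by our regret against these models under the worst label:
\begin{equation}\label{eq:score}
G^{\pi,v}(Z)=\max_{y\in[0,1]}\Big\{(f^\pi(v)-y)^2-c\,\E\big[(f_{Z\cup Z_2\cup\dots\cup Z_t}(v)-y)^2\big]\Big\}.
\end{equation}
This is the maximum of a concave quadratic over an interval, so it has a closed form.

\begin{algorithm}[t]
\caption{In-or-Out}\label{alg}
\begin{algorithmic}[1]
\Require masked models $f_E$, prior $\pi_1$ on $\cZ$, parameters $t,c,\eta$, OOD unlabeled data $v^1,\dots,v^m$
\For{$i=1,\dots,m$}
\State Predict $\hat y^i=f^{\pi_i}(v^i)$
\State Compute the scores $G_i=G^{\pi_i,v^i}$ from (\ref{eq:score})
\State Update $\pi_{i+1}(Z)\propto\pi_i(Z)\exp(\eta\,G_i(Z))$
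\EndFor
\State Return $\hat f=\frac1{m+1}\sum_{i=1}^{m+1}f^{\pi_i}$
\end{algorithmic}
\end{algorithm}

\subsection{In-or-Out competes with masked models under arbitrary shift}

\textbf{Intuition.}
A division has a positive score only if the models that ignore it agree with each other and disagree with the ensemble. This cannot be true of most divisions at once. The prediction $f_{Z_1\cup\dots\cup Z_t}(v)$ is a symmetric function of $t$ independent draws, so one draw explains at most a $1/t$ share of its variance. It follows that the average score is nonpositive once $c\ge t/(t-1)$. Exponential weights then keeps the cumulative score of \emph{every} division small, and the score bounds the regret whatever the label is.

\newcommand{\mainText}{
Let $t\ge2$, $\frac{t}{t-1}<c\le8$, and $\eta=\frac12\log((c-1)(t-1))$. For all masked models, all inputs $v^1,\dots,v^m$, all labels $y^1,\dots,y^m\in[0,1]$, and all $Z\in\cZ$, In-or-Out satisfies
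\[
\sum_{i=1}^m(\hat y^i-y^i)^2\le c\sum_{i=1}^m\E_{Z_2,\dots,Z_t\sim\pi_i}\big[(f_{Z\cup Z_2\cup\dots\cup Z_t}(v^i)-y^i)^2\big]+\frac1\eta\log\frac1{\pi_1(Z)}.
\]
If the inputs are i.i.d.\ from an arbitrary test distribution $Q$, then
\[
\E[R_Q(\hat f)]\le\min_{Z\in\cZ}\Big\{c\max_{Z_2,\dots,Z_t\in\cZ}R_Q(f_{Z\cup Z_2\cup\dots\cup Z_t})+\frac{2\log(1/\pi_1(Z))}{(m+1)\log((c-1)(t-1))}\Big\}.
\]}
\begin{theorem}\label{thm:main}\mainText\end{theorem}

\begin{corollary}\label{cor:sparse}
For every $\cP$, every $1\le s\le d$, and $t,c$ as in Theorem~\ref{thm:main},
\[
\tfrac12L_{2s}\le M_m(s)\le c\,L_{ts}+\frac{2s\log(ed/s)}{(m+1)\log((c-1)(t-1))}.
\]
In particular, $\frac12L_{2s}\le\lim_{m\to\infty}M_m(s)\le\inf_{t\ge2}\frac{t}{t-1}L_{ts}\le 2L_{2s}$.
\end{corollary}

Searching over divisions costs no extra labels. As in In-N-Out, we can train one aux-inputs model and use it to pseudolabel unlimited in-distribution unlabeled data. Every masked model is then fit to these pseudolabels.

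\begin{corollary}\label{cor:labels}
Compute $L$ for $\cP=\{\Pid\}$. Let $g$ be a $[0,1]$-valued model with $R_{\Pid}(g)\le L(\emptyset)+\epsilon$, and set $f_E=\E_{\Pid}[g(v)\mid v_{-E}]$. Suppose that for some unknown $Z$ with $|Z|\le s$, the law of $(v_{-Z},y)$ under $Q$ has density at most $\kappa$ with respect to its law under $\Pid$. Then In-or-Out with $t=2$, $c=3$, and the uniform prior on sets of size at most $s$ satisfies
\[
\E[R_Q(\hat f)]\le3\kappa(L_{2s}+\epsilon)+\frac{3s\log(ed/s)}{m+1}.
\]
\end{corollary}

\subsection{The constant and the amount of OOD unlabeled data are optimal}

The factor $t/(t-1)$ and the gain of $\log t$ in Theorem~\ref{thm:main} may look like artifacts of the analysis. Both are properties of the problem. The first is forced by a linear model in which the spurious features reverse their correlation with the target. The second is forced by a distribution in which each OOD example reveals only $O(\log t)$ bits about the division.

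\newcommand{\lowerText}{
Let $s\ge1$, $t\ge2$, $m\ge0$, and $\cP=\{\Pid\}$.
\begin{enumerate}
\item[(a)] For $d\ge2s$, there is a distribution $\Pid$, not depending on $m$, with $L_{ts}>0$ and
\[M_m(s)\ge\Big(1-\frac1{\lfloor d/s\rfloor}\Big)\frac{t}{t-1}\,L_{ts}.\]
\item[(b)] For $c\ge1$ and $d\ge\lceil8ct\rceil s$, there is a distribution $\Pid$ with
\[M_m(s)\ge c\,L_{ts}+\frac1{1280}\min\Big\{1,\frac{s\log(ed/s)}{(m+1)\log(ct)}\Big\}.\]
\end{enumerate}}
\begin{theorem}\label{thm:lower}\lowerText\end{theorem}

\begin{remark}
Let $d\ge24ts$ and let $\epsilon$ be smaller than a universal constant. The number of OOD unlabeled examples needed to guarantee risk $3L_{ts}+\epsilon$ for every distribution is
\[
\Theta\Big(\frac{s\log(ed/s)}{\epsilon\log t}\Big).
\]
It does not depend on the complexity of the features or of the masked models.
\end{remark}

\section{Random Masking Controls a Typical Division}\label{sec:random}

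The quantity $L_{2s}$ erases the worst $2s$ features, which is pessimistic when the features that shift are unrelated to the ones that matter most. Let $W_\rho\subseteq[d]$ contain each feature independently with probability $\rho$, and let $\bar L(\gamma)=\E[L(W_\gamma)]$ be the risk under random masking at rate $\gamma$. We now draw the division as $W_\rho$. The test distribution is still chosen adversarially, after the division is drawn.

\textbf{Intuition.}
By Theorem~\ref{thm:char} and duality, the average risk is governed by $\E[L(Z\cup Z')]$, where $Z$ and $Z'$ are each distributed as $W_\rho$ but are coupled in the worst way. Their union need not resemble a random set. However, it contains a given set only if $Z$ or $Z'$ contains half of that set. The Park--Pham theorem~\cite{parkpham} turns this fact into a comparison with random masking at rate about $\sqrt\rho$.

\newcommand{\randomText}{
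There is a universal constant $C$ such that the following holds. Let $d\ge2$, $\rho,\epsilon\in(0,1)$, and $\gamma=\min\{1,C\epsilon^{-2}\sqrt\rho\log d\}$.
\begin{enumerate}
\item[(a)] For every $\Pid$ and $\cP=\{\Pid\}$, some procedure satisfies
\[\E[\Risk(W_\rho)]\le(1+\epsilon)\,\bar L(\gamma)+\frac9\epsilon\sqrt{\frac{\rho d\log(e/\rho)}{m+1}}.\]
For general $\cP$, the same holds with $2+\epsilon$ in place of $1+\epsilon$.
\item[(b)] If $d\ge2\lceil1/\rho\rceil$, there is a distribution $\Pid$ such that, for $\cP=\{\Pid\}$, we have $\bar L(\gamma')\le\gamma'^2/(2\rho)$ for all $\gamma'$, while every procedure has $\E[\Risk(W_\rho)]\ge1/10$ for every $m$.
\end{enumerate}}
\begin{theorem}\label{thm:random}\randomText\end{theorem}

Suppose that masking at rate $\gamma$ barely raises the in-distribution risk. Then part (a) gives an OOD risk close to the \emph{in-distribution} risk of the best aux-inputs model. For $\rho=o(1/\log^2d)$, both $\gamma$ and $\epsilon$ can tend to zero. Part (b) shows that masking at rate $o(\sqrt\rho)$ gives no such guarantee, with any constant factor.

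\section{Related work}

\paragraph{Auxiliary information and spurious features.}
Caruana and de Sa~\cite{caruana} observed that some features work better as outputs than as inputs. Xie et al.~\cite{xie} analyze both uses in a linear model with a given division. Other guarantees for spurious features rely on structure, such as Gaussian spurious features~\cite{chen20} or conditional independence given the label~\cite{kumar22,eastwood}. Kulinski et al.~\cite{kulinski} localize shifted features by testing conditional distributions, and Chen et al.~\cite{chen22} give identifiability conditions for sparse joint shift. Zuo and Wang~\cite{zuo} use the covariate distribution of the test environment to select a subset of features. Our guarantees hold for every distribution and do not require the division to be identifiable.

\paragraph{Errors, erasures, and Byzantine faults.}
The correspondence between $s$ errors and $2s$ erasures is classical in coding theory. It reappears as sparse observability in linear state estimation~\cite{fawzi,mishra}. The closest result to Theorem~\ref{thm:char} is due to Liu et al.~\cite{liu}, who show that approximate redundancy under $2s$ deletions is necessary and, up to a factor of 2 in distance, sufficient for distributed optimization with $s$ faulty agents. Theorem~\ref{thm:char}(a) uses the same two-scenario idea, and a minimum-distance rule like theirs is a natural way to get some constant factor in our setting. Anilkumar et al.~\cite{anilkumar} characterize the functions of finite i.i.d.\ sources that can be recovered with vanishing distortion, when the adversary sees only its own sources and the decoder may instead name a culprit. We allow noisy targets and an adversary who sees the label. Our contributions beyond these works are the label-free regret bound, the sharp constant, the optimal sample size, the characterization for general risk profiles, and the reduction to random masking.

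\paragraph{Robustness of fixed models.}
Feige et al.~\cite{feige} learn predictors for adversarially corrupted inputs, and Levine and Feizi~\cite{levine} certify sparse robustness by voting over random masks. These methods do not use OOD data, so Example~\ref{ex:nodata} applies to them. For binary linear codes, H\k{a}z{\l}a et al.~\cite{hazla} derive tolerance to random errors from tolerance to random erasures. Theorem~\ref{thm:random} has the same form, for arbitrary distributions and adversarial values.

\paragraph{Aggregation.}
Exponential weights with a nonincreasing potential and online-to-batch averaging are standard~\cite{vovk,cbl}, but they normally use the labels. Balsubramani and Freund~\cite{bf} combine classifiers on unlabeled data by maximizing over labelings, given valid error bounds for all of them. Here we do not know which models are accurate. Our variance inequality is due to Hoeffding~\cite{hoeffding}. The factor $t/(t-1)$ parallels Jung's theorem and dimension-free Helly theorems~\cite{adiprasito}.

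\section{Discussion}

\paragraph{A role for OOD unlabeled data.}
Example~\ref{ex:nodata} and Theorem~\ref{thm:lower} identify a benefit of OOD unlabeled data that no amount of in-distribution data provides. A single conflicting example may have two equally plausible explanations. Across many examples, the same features must be blamed each time.

\paragraph{Other families of shifts.}
The proof of Theorem~\ref{thm:main} uses only that the model assigned to $(Z_1,\dots,Z_t)$ is symmetric in its arguments. It therefore applies to any finite list of hypotheses about the shift. If every $t$ of them admit a common model with risk at most $R$, then unlabeled data gives risk approaching $\frac{t}{t-1}R$ under each of them.

\paragraph{Limitations.}
In-or-Out evaluates up to $|\cZ|^t$ masked models per example. If the features are split into $B$ equal blocks and the candidates are unions of $s$ blocks, then for $t=2$ this is at most $(eB/s)^{2s}$, and each mask covers at most a $2s/B$ fraction of the features. This count is independent of $d$ but exponential in $s$, and we do not claim a polynomial-time algorithm. We also leave open the best constant in Theorem~\ref{thm:char} and the logarithmic gap in Theorem~\ref{thm:random}.

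\section{Conclusion}

The division between inputs and auxiliary information can be handled without OOD labels to the extent that the task tolerates erasing two candidate divisions together. In-or-Out achieves this from masked models and OOD unlabeled data, with an optimal leading constant and an optimal number of examples.

\appendix
\section{Proofs for Sections~\ref{sec:analysis}, \ref{sec:alg}, and~\ref{sec:random}}\label{app}

We first treat a known division. We then analyze In-or-Out, since the other upper bounds build on that analysis.

\subsection{Models and evaluation}

\begin{lemma}\label{lem:known}
For every $E$ there is a masked model $f_E^\star$ with $R_Q(f_E^\star)\le L(E)$ for all $Q\in\cQ_E$. Every procedure has $\Risk(E)\ge L(E)$.
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the set of $[0,1]$-valued functions of $v_{-E}$ in $L^2(\Pid)$. It is convex and weakly compact. For $P\in\cP$, the map $f\mapsto R_P(f)$ is convex. It is norm-continuous on $\mathcal F$ by bounded convergence, since $P\ll\Pid$. Hence it is weakly lower semicontinuous. Also, $R_P(f)$ is affine in $P$.

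Fan's minimax theorem~\cite{fan} allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, if the function is convex and lower semicontinuous in the first argument and concave in the second. Thus
\[
\min_{f\in\mathcal F}\sup_{P\in\cP}R_P(f)=\sup_{P\in\cP}\min_{f\in\mathcal F}R_P(f)=L(E).
\]
The risk of a minimizer depends only on the law of $(v_{-E},y)$, which gives the first claim. For the second, take $P\in\cP$ and overwrite $v_E$ with a constant. Every model then has risk at least $\E_P[\Var_P(y\mid v_{-E})]$.
\end{proof}

\subsection{Without OOD unlabeled data, one spurious feature can defeat every model}

\begin{proof}[Proof of Example~\ref{ex:nodata}]
Draw $a\in[d]$ and $y\in\{0,1\}$ independently and uniformly. Set $v_a=2y-1$ and all other features to zero. With $E$ erased, $y$ is determined if $a\notin E$ and is uniform otherwise, so $L(E)=|E|/(4d)$.

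Define $Q_j\in\cQ_{\{j\}}$ by overwriting $v_j$ with $1-2y$ whenever $a\ne j$. Draw $j$ uniformly. When $a\ne j$, the equally likely triples $(a,j,y)$ and $(j,a,1-y)$ produce the same input. So every fixed model has average risk at least $\frac14(1-\frac1d)$ over $j$.
\end{proof}

\subsection{In-or-Out competes with masked models under arbitrary shift}

\restate{thm:main}{\mainText}

The key lemma bounds the scores on average, for every input.

\begin{lemma}\label{lem:score}
Fix $\pi$ and $v$, write $G=G^{\pi,v}$, and suppose $(c-1)(t-1)\ge1$. Then $-c/4\le G\le1$ and $\E_\pi[G]\le0$. If also $c\le8$ and $e^{2\eta}=(c-1)(t-1)$, then $\E_\pi[e^{\eta G}]\le1$.
\end{lemma}

\begin{proof}
Let $F=f_{Z_1\cup\dots\cup Z_t}(v)$ and $\hat y=\E[F]$. Let $\mu_Z$ and $\sigma_Z^2\le1/4$ be the mean and variance of $F$ given $Z_1=Z$. Put $B=\E_\pi[(\mu_Z-\hat y)^2]$ and $V=\E_\pi[\sigma_Z^2]$, so that $\Var(F)=B+V$.

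\textbf{One draw explains little variance.}
The variables $\mu_{Z_j}-\hat y$ are independent and centered, with variance $B$. By the symmetry of $F$, each has covariance $B$ with $F$. Therefore
\[
0\le\E\Big[\Big(F-\hat y-\sum_{j=1}^t(\mu_{Z_j}-\hat y)\Big)^2\Big]=\Var(F)-tB,
\]
which gives $B\le V/(t-1)$.

\textbf{Mean of the score.}
By the bias-variance decomposition, $G(Z)=u_Z-c\sigma_Z^2$, where
\[
u_Z=\max_{y\in[0,1]}\{(\hat y-y)^2-c(\mu_Z-y)^2\}.
\]
We have $u_Z\le1$, and taking $y=\mu_Z$ shows $u_Z\ge0$. This gives the range of $G$. Maximizing over all real $y$ gives $u_Z\le\frac c{c-1}(\mu_Z-\hat y)^2$. Hence
\begin{equation}\label{eq:u}
\E_\pi[u_Z]\le\frac{cV}{(c-1)(t-1)},
\end{equation}
and $\E_\pi[G]\le0$.

\textbf{Exponential moment.}
If $a\ge1\ge b$, then $ab\le a+b-1$. Apply this with $a=e^{\eta u_Z}$ and $b=e^{-\eta c\sigma_Z^2}$. Since $u_Z\in[0,1]$, we have $a\le1+\eta e^\eta u_Z$. For $\xi\ge0$ we have $1-e^{-\xi}\ge\xi e^{-\xi/2}$. Taking $\xi=\eta c\sigma_Z^2\le2\eta$ gives $b\le1-\eta e^{-\eta}c\sigma_Z^2$. By (\ref{eq:u}),
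\[
\E_\pi[e^{\eta G}]\le1+\eta cV\Big(\frac{e^\eta}{(c-1)(t-1)}-e^{-\eta}\Big)=1.\qedhere
\]
\end{proof}

We also use the usual bound for exponential weights. If $\pi_{i+1}\propto\pi_ie^{\eta S_i}$ for $i=1,\dots,n$, then unrolling the recursion and using $\pi_{n+1}(Z)\le1$ gives
\begin{equation}\label{eq:ew}
\sum_{i=1}^nS_i(Z)\le\frac1\eta\log\frac1{\pi_1(Z)}+\frac1\eta\sum_{i=1}^n\log\E_{\pi_i}[e^{\eta S_i}].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The true label is one of the values in the maximum (\ref{eq:score}), so
\begin{equation}\label{eq:round}
(\hat y^i-y^i)^2\le c\,\E_{Z_2,\dots,Z_t\sim\pi_i}\big[(f_{Z\cup Z_2\cup\dots\cup Z_t}(v^i)-y^i)^2\big]+G_i(Z).
\end{equation}
Lemma~\ref{lem:score} and (\ref{eq:ew}) give $\sum_iG_i(Z)\le\eta^{-1}\log(1/\pi_1(Z))$. Summing (\ref{eq:round}) proves the first claim.

For the second claim, apply the first to $m+1$ i.i.d.\ pairs from $Q$. The labels and the last input are used only in the analysis. The distribution $\pi_i$ is independent of $(v^i,y^i)$. So the $i$th term on the left has expectation $\E[R_Q(f^{\pi_i})]$, and the $i$th term of the sum on the right has expectation at most $\max_{Z_2,\dots,Z_t}R_Q(f_{Z\cup Z_2\cup\dots\cup Z_t})$. Divide by $m+1$ and use the convexity of $R_Q$.
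\end{proof}

\subsection{Pairs of divisions determine the achievable risk}

\restate{thm:char}{\charText}

For part (b), we subtract a penalty from the score. This keeps the algorithm from erasing expensive divisions when a cheap one explains the data.

\begin{lemma}\label{lem:penalty}
Let $r:\cZ\to[0,1]$ and $\eta>0$. Run In-or-Out with $t=c=2$, using $G_i-2r$ in place of $G_i$ in the update. If $Q$ and $Z$ satisfy $R_Q(f_{Z\cup Z'})\le r(Z)+r(Z')$ for all $Z'\in\cZ$, then
\[
\E[R_Q(\hat f)]\le4r(Z)+\frac{\log(1/\pi_1(Z))}{\eta(m+1)}+2\eta.
\]
\end{lemma}

\begin{proof}
As before, consider $m+1$ i.i.d.\ pairs. Let $S_i=G_i-2r$ and $\bar r_i=\E_{\pi_i}[r]$. By Lemma~\ref{lem:score}, $S_i\in[-5/2,1]$ and $\E_{\pi_i}[S_i]\le-2\bar r_i$. Hoeffding's lemma gives $\log\E_{\pi_i}[e^{\eta S_i}]\le-2\eta\bar r_i+2\eta^2$. By (\ref{eq:ew}),
\[
\sum_{i=1}^{m+1}G_i(Z)\le\frac1\eta\log\frac1{\pi_1(Z)}+\sum_{i=1}^{m+1}\big(2r(Z)-2\bar r_i+2\eta\big).
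\]
Taking expectations in (\ref{eq:round}) gives $\E[R_Q(f^{\pi_i})]\le2r(Z)+2\E[\bar r_i]+\E[G_i(Z)]$. When we sum over $i$, the terms $\E[\bar r_i]$ cancel. Divide by $m+1$ and use convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\textbf{Lower bound.}
Let $E=Z\cup Z'$ and $P\in\cP$. Draw $v_{-E}$ from $P$, and complete it to two examples $(v,y)$ and $(v',y')$ by independent draws from the conditional law. Let $\tilde v$ equal $v'$ on $Z$ and $v$ elsewhere. Then $\tilde v_{-Z}=v_{-Z}$. Also $\tilde v_{-Z'}=v'_{-Z'}$, because $v$ and $v'$ agree outside $E$.

So the law of $(\tilde v,y)$ is in $\cQ_Z$, and the law of $(\tilde v,y')$ is in $\cQ_{Z'}$. They have the same input distribution, so the output $\hat f$ of the procedure has the same law under both. Therefore
\[
\Risk(Z)+\Risk(Z')\ge\E[(\hat f(\tilde v)-y)^2+(\hat f(\tilde v)-y')^2]\ge\tfrac12\E[(y-y')^2]=\E_P[\Var_P(y\mid v_{-E})].
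\]
Take the supremum over $P$.

\textbf{Upper bound.}
Taking $Z=Z'$ shows $2r(Z)\ge L(Z)\ge0$. With Lemma~\ref{lem:known}, this settles the case $|\cZ|=1$. Otherwise replace $r$ by $\min\{r,1\}$, which preserves the hypothesis because $L\le1$. Use the models $f^\star_E$. For $Q\in\cQ_Z$,
\[
R_Q(f^\star_{Z\cup Z'})\le L(Z\cup Z')\le r(Z)+r(Z').
\]
Apply Lemma~\ref{lem:penalty} with the uniform prior and $\eta=\sqrt{\log|\cZ|/(m+1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Every set of size at most $2s$ is a union of two sets of size at most $s$, so Theorem~\ref{thm:char}(a) gives the lower bound. For the upper bound, apply Theorem~\ref{thm:main} to the models $f_E^\star$, with the uniform prior on the at most $(ed/s)^s$ sets of size at most $s$. Finally, $M_m(s)$ is nonincreasing in $m$. Let $m\to\infty$ and then $c\downarrow t/(t-1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:labels}]
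Under $\Pid$, Jensen's inequality gives
\[
R_{\Pid}(f_E)=L(E)+\E[(f_E-\E[y\mid v_{-E}])^2]\le L(E)+\E[(g-\E[y\mid v])^2]\le L(E)+\epsilon.
\]
For $E\supseteq Z$, the loss of $f_E$ is a function of $(v_{-Z},y)$, so $R_Q(f_E)\le\kappa R_{\Pid}(f_E)$. Apply Theorem~\ref{thm:main} and $2/\log2\le3$.
\end{proof}

\subsection{The constant and the amount of OOD unlabeled data are optimal}

\restate{thm:lower}{\lowerText}

Both constructions use $s$ disjoint groups of features, and any remaining features are constant. The division $Z$ contains one uniformly random feature from each group, chosen independently. We lower bound the risk on average over $Z$.

\begin{proof}[Proof of part (a)]
Let each group have $q=\lfloor d/s\rfloor$ features, all i.i.d.\ uniform on $[-1,1]$. Let $\zeta_1,\dots,\zeta_s$ be independent of these and of each other, each uniform on the $t-1$ points $-(t-2),-(t-4),\dots,t-2$. Then $v_j+\zeta_g$ is uniform on $[-(t-1),t-1]$, and $\Var(\zeta_g)=t(t-2)/3$. Define $\Pid$ by
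\[
y=\sum_jv_j+\sum_g\zeta_g,
\]
where $j$ ranges over the grouped features. Rescaling $y$ to $[0,1]$ multiplies all risks by one constant, so we omit it. We have
\[
0<L_{ts}\le\frac{ts}3+\frac{st(t-2)}3=\frac{st(t-1)}3.
\]

Let $Q_Z$ keep the distribution of $v$ and use the label
\[
y_Z=\sum_jv_j-t\sum_{j\in Z}v_j=\sum_{j\notin Z}v_j-(t-1)\sum_{j\in Z}v_j.
\]
Since $-(t-1)v_j$ has the same law as $v_j+\zeta_g$, we have $Q_Z\in\cQ_Z$. The unlabeled data and the test input are independent of $Z$. So the average risk is at least
\[
\E[\Var(y_Z\mid v)]=t^2s\cdot\tfrac13(1-1/q),
\]
because the expected empirical variance within a group is $\frac13(1-1/q)$. Compare this with the bound on $L_{ts}$.
\end{proof}

\begin{proof}[Proof of part (b)]
Set
\[
K=\lceil8ct\rceil,\qquad q=\lfloor d/s\rfloor\ge K,\qquad\ell=\lfloor\log_Kq\rfloor\ge1,\qquad\delta=\min\Big\{1,\frac{s\ell}{2(m+1)}\Big\}.
\]
Each group has $K^\ell$ features, indexed by the strings in $[K]^\ell$.

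\textbf{Training distribution.}
With probability $1-\delta$, all grouped features are blank and $y=0$. Otherwise, draw a \emph{tag} $(g,k)\in[s]\times[\ell]$, a letter $a\in[K]$, and $y\in\{0,1\}$, independently and uniformly. Every grouped feature displays the tag. Each feature in group $g$ also carries a value in $\mathbb Z_3$. Split group $g$ into $K$ blocks according to the $k$th letter of the index. The values are uniform subject to block $a$ summing to $2y-1$ and every other block summing to $0$, modulo 3.

\textbf{The erasure risk is small.}
Let $|E|\le ts<sK$. Some grouped feature survives, so we see the tag or the blank. If block $a$ of group $g$ avoids $E$, then its nonzero sum reveals $y$. Otherwise no fully visible block has a nonzero sum, and we predict $1/2$. In a nonblank example, each grouped feature lies in that block with probability $1/(sK)$. Hence
\[
L_{ts}\le\frac{\delta t}{4K}\le\frac{\delta}{32c}.
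\]

\textbf{Test distributions.}
Let $j_g\in[K]^\ell$ be the member of $Z$ in group $g$. On an example with tag $(g,k)$, let $b$ be the $k$th letter of $j_g$. If $b\ne a$, add $1-2y$ to the value of feature $j_g$. This defines $Q_Z\in\cQ_Z$. The values are still uniform given the block sums. So, given its tag, the law of an example depends on $Z$ only through the letter $b$. The $s\ell$ letters of $Z$ are i.i.d.\ uniform and independent of the tags.

\textbf{Lower bound on the risk.}
Consider the event that the test example has a tag which appears in none of the $m$ unlabeled examples. Its probability is $\delta(1-\delta/(s\ell))^m\ge\delta/2$. Condition on this event, on the test tag, and on the unlabeled data. Then the triple $(a,b,y)$ of the test example is uniform, and $a\ne b$ with probability at least $1/2$. When $a\ne b$, the triples $(a,b,y)$ and $(b,a,1-y)$ give the same block sums, so the expected loss is at least $1/4$. Therefore
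\[
M_m(s)\ge\frac\delta{16}\ge cL_{ts}+\frac\delta{32}.
\]
It remains to bound $\delta$. We have $\ell\ge\log q/(2\log K)$. Since $q\ge16$, we have $\log(ed/s)\le2\log q$. Since $ct\ge2$, we have $\log K\le5\log(ct)$. Thus $\ell\ge\log(ed/s)/(20\log(ct))$, which gives the claim.
\end{proof}

\subsection{Random masking controls a typical division}

\restate{thm:random}{\randomText}

We use the Park--Pham theorem in the following form, due to Bell~\cite[Theorem 3]{bell}. Let $\mathcal H$ be a family of subsets of a finite set, each of size at most $d$, and let $q,\beta\in(0,1)$. A \emph{cover} of $\mathcal H$ is a family $\mathcal G$ such that every member of $\mathcal H$ contains a member of $\mathcal G$. Suppose that every cover has $\sum_{S\in\mathcal G}q^{|S|}>1/2$. Then a random set that includes each element independently with probability $48q\log_2(d/\beta)$ contains a member of $\mathcal H$ with probability at least $1-\beta$.

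\begin{lemma}\label{lem:union}
Let $A$ and $B$ each be distributed as $W_\rho$, with an arbitrary joint law. Let $\alpha\in(0,1)$ and $\gamma_\alpha=\min\{1,96\sqrt\rho\log_2(d/\alpha^2)\}$. For every nondecreasing $\Phi:2^{[d]}\to[0,1]$,
\[
(1-\alpha)\,\E[\Phi(A\cup B)]\le\E[\Phi(W_{\gamma_\alpha})].
\]
\end{lemma}

\begin{proof}
We may assume $\gamma_\alpha<1$. Put $q=2\sqrt\rho<1$. If $A\cup B$ contains a set $S$ of size $n\ge1$, then $A$ or $B$ contains $\lceil n/2\rceil$ of its elements. Hence
\begin{equation}\label{eq:spread}
\Pr(S\subseteq A\cup B)\le2\binom n{\lceil n/2\rceil}\rho^{n/2}\le q^n.
\end{equation}
By integrating over level sets, it suffices to treat the indicator of an upward closed family $\mathcal U$. Let $\theta=\Pr(A\cup B\in\mathcal U)$ and $\theta'=\Pr(W_{\gamma_\alpha}\in\mathcal U)$. We may assume $\theta>0$.

Take $N=\lceil1/\theta\rceil\le2/\theta$ disjoint copies of $[d]$, and let $\mathcal H$ be the union of the $N$ copies of $\mathcal U$. Give a set $S$ weight $q^{|S|}$. A cover containing $\emptyset$ has weight at least 1. In any other cover, the members lying inside one copy of $[d]$ cover that copy of $\mathcal U$. By (\ref{eq:spread}) and a union bound, they have weight at least $\theta$. No member is counted for two copies, so the total weight is at least $N\theta\ge1$.

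Bell's theorem with $\beta=\alpha^2$ and the independence of the copies give $(1-\theta')^N\le\alpha^2$. So $1-\theta'\le\alpha^\theta\le1-(1-\alpha)\theta$, where the last step uses the convexity of $\theta\mapsto\alpha^\theta$.
\end{proof}

\begin{lemma}\label{lem:dual}
For $\Phi$ and $\alpha$ as in Lemma~\ref{lem:union}, there is $r:2^{[d]}\to[0,1]$ with $r(Z)+r(Z')\ge\Phi(Z\cup Z')$ for all $Z,Z'$ and
\[
2\,\E[r(W_\rho)]\le\frac{\E[\Phi(W_{\gamma_\alpha})]}{1-\alpha}.
\]
\end{lemma}

\begin{proof}
By linear programming duality, the maximum of $\E[\Phi(A\cup B)]$ over couplings equals the minimum of $\E[a(W_\rho)+b(W_\rho)]$ over functions with $a(Z)+b(Z')\ge\Phi(Z\cup Z')$. For optimal $a,b$, the function $r=(a+b)/2$ satisfies the required constraint by symmetry. Taking $Z=Z'$ shows $r\ge0$, so truncating $r$ at 1 preserves the constraint. Lemma~\ref{lem:union} bounds the maximum.
\end{proof}

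\begin{proof}[Proof of Theorem~\ref{thm:random}(a)]
Let $\cZ=2^{[d]}$ and let $\pi_1$ be the law of $W_\rho$. Its entropy is at most $H=\rho d\log(e/\rho)$. Take $\eta=\sqrt{H/(m+1)}$. The last two terms in Lemma~\ref{lem:penalty} then have total average at most $3\eta$ over $Z\sim\pi_1$.

\textbf{General $\cP$.}
Take $r$ from Lemma~\ref{lem:dual} with $\Phi=L$ and $\alpha=\epsilon/4$. Lemma~\ref{lem:penalty} with the models $f_E^\star$ gives
\[
\E[\Risk(W_\rho)]\le\frac{2}{1-\epsilon/4}\,\bar L(\gamma_{\epsilon/4})+3\eta.
\]
The factor is at most $2+\epsilon$, the function $\bar L$ is nondecreasing, and $\gamma_{\epsilon/4}\le\gamma$ for large enough $C$.

\textbf{Finding a flat part of the masking curve.}
Now let $\cP=\{\Pid\}$ and $k=\lceil24/\epsilon^2\rceil$. Let $U_j$ be the union of $j$ independent copies of $W_{\gamma_{1/2}}$, and let $\lambda_j=\E[L(U_j)]$. This sequence is nondecreasing, and $\lambda_k\le\bar L(\gamma)$ for large enough $C$. Some $j\in\{0,\dots,k-1\}$ has $\lambda_{j+1}-\lambda_j\le\lambda_k/k$.

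The procedure draws $U$ distributed as $U_j$ and erases it from every model. It uses
\[
f_E=\E_{\Pid}[y\mid v_{-(U\cup E)}],\qquad\Phi_U(E)=L(U\cup E)-L(U).
\]
Let $r_U$ be given by Lemma~\ref{lem:dual} for $\Phi_U$ and $\alpha=1/2$. The procedure runs the algorithm of Lemma~\ref{lem:penalty} with penalty $r_U$. Averaging over $U$ and an independent $Z\sim\pi_1$,
\[
\E[r_U(Z)]\le\lambda_{j+1}-\lambda_j\le\lambda_k/k,\qquad\E[L(U\cup Z)]\le\lambda_{j+1}\le\lambda_k,
\]
where the second bound uses $\rho\le\gamma_{1/2}$.

\textbf{Competing with the model that knows the division.}
Fix $U$, $Z$, and $Q\in\cQ_Z$. The pair $(v_{-Z},y)$ has the same law under $Q$ and $\Pid$. So $R_Q(f_Z)=L(U\cup Z)$, and by orthogonality of conditional expectations,
\[
\E_Q[(f_{Z\cup Z'}-f_Z)^2]=L(U\cup Z\cup Z')-L(U\cup Z)\le\Phi_U(Z\cup Z')\le r_U(Z)+r_U(Z').
\]
The algorithm never sees a label, so Lemma~\ref{lem:penalty} applies with $f_Z(v)$ in the role of $y$. It gives a bound on the expectation of $\E_Q[(\hat f-f_Z)^2]$ that is uniform over $Q\in\cQ_Z$. This bound has average at most $4\lambda_k/k+3\eta$ over $U$ and $Z$. We also have
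\[
(\hat f-y)^2\le(1+\epsilon/2)(f_Z-y)^2+(3/\epsilon)(\hat f-f_Z)^2.
\]
Combining these bounds,
\[
\E[\Risk(W_\rho)]\le\Big(1+\frac\epsilon2\Big)\lambda_k+\frac3\epsilon\Big(\frac{4\lambda_k}k+3\eta\Big)\le(1+\epsilon)\bar L(\gamma)+\frac{9\eta}\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}(b)]
Take $\ell=\lceil1/\rho\rceil\le2/\rho$ independent uniform bits and let $y$ be their parity. Store each bit in two features, and make any other features constant. Then $L(E)=1/4$ if $E$ contains both copies of some bit, and $L(E)=0$ otherwise. So $\bar L(\gamma')\le\ell\gamma'^2/4\le\gamma'^2/(2\rho)$.

Let $Z=W_\rho$, and obtain $Z'$ from $Z$ by exchanging the two copies of every bit. Then $Z'$ has the same law as $Z$. Also $L(Z\cup Z')=1/4$ whenever $Z$ contains one of the $2\ell$ copies. By Theorem~\ref{thm:char}(a),
\[
\E[\Risk(W_\rho)]\ge\tfrac12\E[L(Z\cup Z')]=\tfrac18\big(1-(1-\rho)^{2\ell}\big)\ge\tfrac18(1-e^{-2})\ge\tfrac1{10}.\qedhere
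\]
\end{proof}

\end{document}
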